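\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\as}{\hspace{1cm}\text{a.s.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[A short proof of the almost sure CLT in adaptive tracking]
{A short proof of the almost sure central limit theorem for controllable ARX processes in adaptive tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the almost sure central limit theorem of Bercu and Vazquez for the least squares estimator of a causal and controllable scalar ARX$(p,q)$ process in adaptive tracking. The assumptions are theirs: the noise is a martingale difference sequence with constant conditional variance and a bounded conditional moment of order greater than two, and the reference trajectory has vanishing average energy. The stability of the closed loop and the required limit theorem for martingales are both derived directly from Chow's martingale convergence theorem.
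\end{abstract}

\maketitle

\section{INTRODUCTION}

\AA str\"om and Wittenmark \cite{AW} proposed to regulate an unknown linear system by estimating its coefficients by least squares and acting as if the estimates were exact. Since the estimator then generates its own data, even the stability of this scheme is delicate. Building on the least squares estimates of Lai and Wei \cite{LW82,LW86}, Guo and Chen \cite{GC} proved stability and optimality for a known input gain and bounded references. Guo \cite{Guo} obtained consistency and a logarithm law under a coprimeness condition, and Bercu and Vazquez \cite{BV10} computed the limit of the normalized information matrix for multidimensional processes. For an unknown gain and bounded references, see the recent work of Liu \cite{Liu}.

The almost sure central limit theorem (ASCLT) goes back to Brosamler \cite{Br}, Schatte \cite{Sc}, and Lacey and Philipp \cite{LP}. Versions for real martingales are due to Chaabane \cite{Ch} and Lifshits \cite{Li}, and a proof by moments to Bercu and Fort \cite{BF}. Vector martingales were treated through characteristic functions by Chaabane, Maaouia and Touati \cite{CMT}, see also \cite{CM,CK}.

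Bercu and Vazquez \cite[Theorem 3.1]{BV18} brought the two subjects together in an ASCLT for the least squares estimator in adaptive tracking. Their proof quotes two results which carry all the difficulty: the convergence of the information matrix \cite{BV10}, which rests on the Guo--Chen analysis, and the ASCLT for vector martingales \cite{CMT}.

Our purpose is to prove their theorem, under the same assumptions, without quoting either result. Each is replaced by one observation. For stability, we distinguish whether or not the cumulative squared prediction error is small compared with the elapsed time. The same one-step inequality holds in both cases, and it suffices to sum it. For the ASCLT, we continue the logarithmic sum beyond the current time while keeping the martingale frozen. The completed series is a martingale up to a negligible drift, so the strong law of large numbers applies to it.

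Section \ref{S2} describes the model and Section \ref{S3} states the results. Section \ref{S4} compares the argument with earlier ones and identifies what is borrowed from them, and Section \ref{S5} concludes. The martingale theorem is proved in Appendix A, and the results on ARX processes in Appendix B.

\section{ARX processes}
\label{S2}

Let $p,q\geq 1$ and $d=p+q$. The output $X_n$, the input $U_n$ and the noise $\veps_n$ are real and satisfy, for $n\geq 0$,
\begin{equation}\label{ARX}
A(R)X_{n+1}=B(R)U_n+\veps_{n+1},
\end{equation}
where $R$ is the backward shift and
$$
A(z)=1-a_1z-\cdots-a_pz^p,\qquad B(z)=1+b_1z+\cdots+b_qz^q.
$$
Equivalently, $X_{n+1}=\theta^T\Phi_n+U_n+\veps_{n+1}$ with
$$
\theta=(a_1,\ldots,a_p,b_1,\ldots,b_q)^T,\qquad
\Phi_n=(X_n,\ldots,X_{n-p+1},U_{n-1},\ldots,U_{n-q})^T.
$$
The process is \emph{causal} if $B$ has no zero in the closed unit disk. It is \emph{controllable} if $A-1$ and $B$ are coprime, with the usual convention on the orders that $(a_p,b_q)\neq(0,0)$. This convention is implicit in \cite{BV18}: without it, the matrix $L$ below has no inverse, by Remark \ref{RDEG}.

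The noise is adapted to a filtration $(\cF_n)$ and, for some $\sigma>0$ and $a>2$, almost surely
\begin{equation}\label{NOISE}
\dE[\veps_{n+1}|\cF_n]=0,\qquad \dE[\veps_{n+1}^2|\cF_n]=\sigma^2,\qquad
\sup_{n\geq0}\dE\bigl[|\veps_{n+1}|^a|\cF_n\bigr]<\infty.
\end{equation}
By Jensen's inequality, we may and do take $a\leq 3$. The reference trajectory $(x_n)$ is predictable, possibly unbounded, and
\begin{equation}\label{REF}
\sum_{k=1}^n x_k^2=o(n)\as
\end{equation}
Starting from arbitrary $\cF_0$-measurable $\Phi_0$ and $\wh\theta_0$, the least squares estimator and the control are
\begin{equation}\label{LS}
\wh\theta_{n+1}=\wh\theta_n+S_n^{-1}\Phi_n\bigl(X_{n+1}-U_n-\wh\theta_n^{\,T}\Phi_n\bigr),
\qquad U_n=x_{n+1}-\wh\theta_n^{\,T}\Phi_n,
\end{equation}
where $S_{-1}=I_d$ and $S_n=S_{n-1}+\Phi_n\Phi_n^T$. In terms of the prediction error $\pi_n=(\theta-\wh\theta_n)^T\Phi_n$, the closed loop reads
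\begin{equation}\label{LOOP}
X_{n+1}=x_{n+1}+\pi_n+\veps_{n+1}.
\end{equation}
Moreover, \eqref{LS} gives $S_n(\wh\theta_{n+1}-\theta)=S_{n-1}(\wh\theta_n-\theta)+\Phi_n\veps_{n+1}$, so that
\begin{equation}\label{ERR}
\wh\theta_n-\theta=S_{n-1}^{-1}M_n,\qquad M_n=\wh\theta_0-\theta+\sum_{k=1}^n\Phi_{k-1}\veps_k.
\end{equation}

Finally, expand $P(z)=(A(z)-1)/B(z)=\sum_{k\geq1}p_kz^k$ and put $p_k=0$ for $k\leq0$. For a causal process, the Taylor coefficients of $1/B$ and $P$ are absolutely summable. The limiting matrix of \cite{BV18} is
\begin{equation}\label{DEFL}
L=\begin{pmatrix} I_p&K^T\\ K&H\end{pmatrix},\qquad
K_{ij}=p_{j-i},\qquad H_{ij}=\sum_{k\geq1}p_kp_{k+|i-j|},
\end{equation}
where $K$ has size $q\times p$ and $H$ has size $q\times q$.

\section{MAIN RESULTS}
\label{S3}

The statement to be proved is Theorem 3.1 of \cite{BV18}. The symbol $\Rightarrow$ denotes convergence of the integrals of all bounded continuous functions.

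\begin{thm}\label{TMAIN}
Consider a causal and controllable ARX$(p,q)$ process governed by \eqref{LS}, and suppose that \eqref{NOISE} and \eqref{REF} hold. Then $L$ is positive definite and
\begin{equation}\label{ASCLT}
\frac1{\log n}\sum_{k=1}^n\frac1k\,\delta_{\sqrt k(\wh\theta_k-\theta)}\Rightarrow\cN_d(0,L^{-1})\as
\end{equation}
\end{thm}

On the way, we reprove the following stability result, stated in \cite{BV10}.

\begin{thm}\label{TSTAB}
Under the assumptions of Theorem \ref{TMAIN},
\begin{equation}\label{STAB}
\lim_{n\to\infty}\frac{S_n}{n}=\sigma^2L
\qquad\text{and}\qquad
\sum_{k=0}^n\pi_k^2=O(\log n)\as
\end{equation}
\end{thm}

\section{Comparison with earlier proofs}
\label{S4}

\subsection*{Stability}
Several of our ingredients are standard. Lemma \ref{LLW} is the energy estimate of Lai and Wei \cite{LW82,LW86}. The comparison in Lemma \ref{LCOMP} with a regressor driven by the noise alone appears in \cite{BV10} and in \cite[Lemma 4.2]{Liu}. Inequality \eqref{GC}, and the idea of using it to gain a factor $o(1)$ in front of a logarithm, come from Guo and Chen \cite{GC}.

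The simplification lies in the way they are combined. The proofs in \cite{GC,BV10} first establish a pointwise growth bound on $\Phi_n$. This is the hard step of \cite{GC}, where $\|\Phi_n\|^2$ is dominated by the solution of an auxiliary recursion with random coefficients, whose products are then estimated. We bypass this step by using controllability from the outset, in the two cases of the proof of Theorem \ref{TSTAB}.

This is also what allows us to assume nothing more than \eqref{REF}. The pointwise bound invoked in Appendix B of the arXiv version of \cite{BV10} is $\|\Phi_n\|^2=O((\operatorname{tr}S_n)^\beta)$ with $\beta<1$, and it requires some further restriction on the reference. Indeed, let $x_n^2=n/\log n$ for $n=2,4,8,\ldots$ and $x_n=0$ otherwise, so that \eqref{REF} holds. By \eqref{LOOP}, \eqref{STAB} and \eqref{EPS}, we have $X_n^2\sim n/\log n$ along the powers of two, whereas $\operatorname{tr}S_n=O(n)$.

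\subsection*{The martingale theorem}
Compensated complex exponentials are the tool of \cite{CMT}. In that method, written out in continuous time in \cite[Section 4.1]{CK}, one stops an exponential martingale at each scale, estimates the covariance between two scales, proves convergence along a subsequence, fills the gaps, and removes the stopping. All these steps are replaced here by the single series \eqref{DEFW}.

Adding a corrector to a sum in order to produce a martingale is a classical idea of Gordin \cite{Go}. Lamberton and Pag\`es \cite{LaP} also reached the ASCLT for independent variables by martingale arguments, proving tightness and then identifying the limit points as invariant measures of a diffusion. Our corrector is explicit and yields the limit directly.

\section{Conclusion}
\label{S5}

For causal and controllable ARX$(p,q)$ processes satisfying \eqref{NOISE} and \eqref{REF}, the stability of adaptive tracking and the ASCLT for the least squares estimator both follow from the strong law for martingales by elementary calculations. No pointwise growth bound on the regressor, covariance estimate or Brownian approximation is needed beforehand. We have not revisited the corollaries of \cite{BV18} on even moments.

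\section*{Appendix A \\ The almost sure central limit theorem for martingales}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{thm}{0}

In both appendices, asymptotic relations hold almost surely, with constants that may depend on the sample path.

We use the following theorem of Chow \cite{Chow}, see also \cite[Theorem 2.17]{HH}. Let $1<r\leq2$, and let $(\xi_n)$ be a real or complex adapted sequence such that
$$
s_n=2+\sum_{k=1}^n\dE\bigl[|\xi_k|^r|\cF_{k-1}\bigr]<\infty
\qquad\text{and}\qquad \dE[\xi_n|\cF_{n-1}]=0.
$$
Then $\sum\xi_n$ converges almost surely on the event where $(s_n)$ is bounded. As usual, no unconditional integrability is needed, because $(s_n)$ is predictable. Applying this to $\xi_n$ and to $\xi_n/(s_n^{1/r}\log s_n)$, and using $\int_2^\infty dx/(x\log^rx)<\infty$ with Kronecker's lemma, we get the strong law
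\begin{equation}\label{SLLN}
\sum_{k=1}^n\xi_k=O(1)+o\bigl(s_n^{1/r}\log s_n\bigr).
\end{equation}
We take $r=2$ unless another value is specified.

\begin{thm}\label{TMART}
Let $(\veps_n)$ satisfy \eqref{NOISE}. Let $(\Phi_n)$ be any adapted sequence in $\dR^d$ such that $n^{-1}\sum_{k=0}^{n-1}\Phi_k\Phi_k^T$ converges almost surely to a deterministic matrix $\Lambda$. Then $M_n=M_0+\sum_{k=1}^n\Phi_{k-1}\veps_k$ satisfies
$$
\mu_n=\frac1{\log n}\sum_{k=1}^n\frac1k\,\delta_{M_k/\sqrt k}\Rightarrow\cN_d(0,\sigma^2\Lambda)\as
$$
\end{thm}

\begin{proof}
Fix $u\in\dR^d$ and put
$$
w_n=u^T\Phi_{n-1},\qquad N_n=\sum_{k=1}^nw_k\veps_k,\qquad v_n=\sigma^2\sum_{k=1}^nw_k^2,\qquad \tau_n=\frac{w_n^2}{n}.
$$
Then $v_n/n\to v=\sigma^2u^T\Lambda u$. Hence $\tau_n\to0$ and, summing over dyadic blocks, $\sum_{k\leq n}\tau_k=O(\log n)$. Let $Y_n(t)=\exp(itN_n+t^2v_n/2)$ and define
\begin{equation}\label{DEFW}
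W_n=\sum_{k=1}^n\frac{Y_k(1/\sqrt k)-1}{k}+\sum_{k=n+1}^\infty\frac{Y_n(1/\sqrt k)-1}{k}.
\end{equation}
We show that the second sum and $W_n$ are both $o(\log n)$.

For $k>n$, we have $|Y_n(1/\sqrt k)-1|\leq |N_n|/\sqrt k+e^{v_n/2n}v_n/(2k)$. The second sum therefore converges absolutely, and its modulus is at most $2|N_n|/\sqrt n+O(1)$. This is $o(\log n)$ by \eqref{SLLN}.

Next, setting $\rho_n(t)=e^{it\veps_n}-e^{-\sigma^2t^2/2}$, the increment $\Delta W_n=W_n-W_{n-1}$ is
$$
\Delta W_n=\sum_{k\geq n}\frac{Y_n(1/\sqrt k)-Y_{n-1}(1/\sqrt k)}{k}
=\sum_{k\geq n}\frac1k\exp\Bigl(\frac{iN_{n-1}}{\sqrt k}+\frac{v_n}{2k}\Bigr)\rho_n\Bigl(\frac{w_n}{\sqrt k}\Bigr).
$$
The exponential factor is $\cF_{n-1}$-measurable, with modulus at most $e^{v_n/2n}$. For real $y$, both $|e^{iy}-1|$ and $|e^{-y^2/2}-1|$ are at most $|y|$, and the remainders in the second order Taylor expansions of $e^{iy}$ and $e^{-y^2/2}$ are at most $\min(y^2,|y|^3)\leq|y|^a$. Thus
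$$
|\rho_n(t)|\leq|t|\bigl(|\veps_n|+\sigma\bigr),\qquad
\Bigl|\rho_n(t)-it\veps_n+\frac{t^2}{2}(\veps_n^2-\sigma^2)\Bigr|\leq|t|^a\bigl(|\veps_n|^a+\sigma^a\bigr).
$$
Since $\sum_{k\geq n}k^{-1-s}\leq3n^{-s}$ for $s\geq1/2$, it follows from \eqref{NOISE} that
\begin{align*}
|\Delta W_n|&\leq3e^{v_n/2n}\,\tau_n^{1/2}\bigl(|\veps_n|+\sigma\bigr),\\
\bigl|\dE[\Delta W_n|\cF_{n-1}]\bigr|&\leq3e^{v_n/2n}\,\tau_n^{a/2}\bigl(\dE[|\veps_n|^a|\cF_{n-1}]+\sigma^a\bigr)=o(\tau_n).
\end{align*}
By the second line, the conditional means of the increments up to time $n$ add up to $o(\log n)$. By the first, their conditional variances add up to $O(\log n)$. Hence \eqref{SLLN} gives $W_n=o(\log n)$.

Consequently, the first sum in \eqref{DEFW} is $o(\log n)$ as well. Since the difference $\exp(iu^TM_k/\sqrt k)-e^{-v/2}Y_k(1/\sqrt k)$ tends to zero, we obtain
$$
\lim_{n\to\infty}\int_{\dR^d} e^{iu^Tx}\,d\mu_n(x)=\exp\bigl(-\sigma^2u^T\Lambda u/2\bigr)\as
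$$
By Fubini's theorem, almost surely this holds for Lebesgue almost every $u$. Fourier inversion and dominated convergence then give the convergence of $\int h\,d\mu_n$ to the Gaussian integral for every smooth compactly supported $h$. As $\mu_n(\dR^d)\to1$, weak convergence follows.
\end{proof}

\section*{Appendix B \\ Proofs of the main results}
\setcounter{section}{2}
\setcounter{equation}{0}
\setcounter{lem}{0}
\setcounter{rem}{0}

We work under the assumptions of Theorem \ref{TMAIN}, and set
$$
\Lambda=\sigma^2L,\qquad T_n=1+\sum_{k=0}^{n-1}\pi_k^2,\qquad
g_n=\Phi_n^TS_{n-1}^{-1}\Phi_n,\qquad \alpha_n=\frac{\pi_n^2}{1+g_n}.
$$
Matrix norms are operator norms.

\begin{lem}\label{LCOMP}
The matrix $L$ is positive definite. Moreover, there is a finite random constant $C$ such that, uniformly over unit vectors $u\in\dR^d$,
\begin{equation}\label{COMP}
\Bigl|\sqrt{u^TS_nu}-\sqrt{n\,u^T\Lambda u}\Bigr|\leq C\sqrt{T_n}+o(\sqrt n).
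\end{equation}
In particular, $\|\Phi_n\|^2\leq\|S_n\|=O(n+T_n)$.
\end{lem}

\begin{proof}
Define an absolutely summable sequence of vectors $c_j\in\dR^d$ by
$$
\sum_{j\geq0}c_jz^j=\bigl(1,z,\ldots,z^{p-1},P(z),zP(z),\ldots,z^{q-1}P(z)\bigr)^T.
$$
Then \eqref{DEFL} says that $L=\sum_jc_jc_j^T$. So $u^TLu=0$ if and only if
\begin{equation}\label{BEZ}
FB+G(A-1)=0,
\end{equation}
where $F$ and $G$ are the polynomials of degrees less than $p$ and $q$ whose coefficients are the first $p$ and the last $q$ entries of $u$. By coprimeness, \eqref{BEZ} forces $A-1$ to divide $F$ and $B$ to divide $G$. If $a_p\neq0$, this gives $F=0$ and then $G=0$. If $b_q\neq0$, it gives $G=0$ and then $F=0$. Thus $L$ is positive definite.

Put $\veps_k=0$ for $k\leq0$ and $\Psi_k=\sum_jc_j\veps_{k-j}$. By \eqref{SLLN}, first with $r=a/2$ and then with $r=2$,
\begin{equation}\label{EPS}
\sum_{k=1}^n(\veps_k^2-\sigma^2)=o(n^{2/a}\log n),\qquad
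\sum_{k=1}^n\veps_k\veps_{k-l}=o(n)\quad\text{for each }l\geq1.
\end{equation}
Hence $n^{-1}\sum_{k\leq n}\veps_{k-i}\veps_{k-j}$ tends to $\sigma^2$ if $i=j$ and to zero otherwise. Its modulus is at most $n^{-1}\sum_{k\leq n}\veps_k^2=O(1)$ for all $i,j\geq0$. By dominated convergence,
\begin{equation}\label{IDEAL}
\frac1n\sum_{k=0}^n\Psi_k\Psi_k^T\longrightarrow\sigma^2\sum_{j\geq0}c_jc_j^T=\Lambda.
\end{equation}

The entries of $\Phi_k-\Psi_k$ are $D_k,\ldots,D_{k-p+1},E_k,\ldots,E_{k-q+1}$, where $D_k=X_k-\veps_k$ and $E_k=U_{k-1}-P(R)\veps_k$. For $k\geq1$, \eqref{LOOP} and \eqref{ARX} give
$$
D_k=x_k+\pi_{k-1},\qquad B(R)E_k=A(R)D_k.
$$
The coefficients of $1/B$ are absolutely summable, so Young's convolution inequality yields $\sum_{k=1}^nE_k^2=O(1+\sum_{k=1}^nD_k^2)$, the term $1$ accounting for the initial values. By \eqref{REF},
\begin{equation}\label{DIFF}
1+\sum_{k=0}^n\|\Phi_k-\Psi_k\|^2=O(T_n)+o(n).
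\end{equation}
Now apply the triangle inequality to the Euclidean norms of $(1,u^T\Phi_0,\ldots,u^T\Phi_n)$ and $(0,u^T\Psi_0,\ldots,u^T\Psi_n)$. With \eqref{IDEAL} and \eqref{DIFF}, it gives \eqref{COMP}.
\end{proof}

\begin{rem}\label{RDEG}
If $a_p=b_q=0$, then $F=1-A$ and $G=B$ solve \eqref{BEZ}, and $L$ is singular.
\end{rem}

\begin{lem}\label{LLW}
We have $\sum_{k<n}\alpha_k=O(\log(n+T_n))$.
\end{lem}

\begin{proof}
The rank one update formulas are $\det S_n=(1+g_n)\det S_{n-1}$ and
\begin{equation}\label{SM}
S_{n-1}^{-1}-S_n^{-1}=\frac{S_{n-1}^{-1}\Phi_n\Phi_n^TS_{n-1}^{-1}}{1+g_n}.
\end{equation}
Let $V_n=M_n^TS_{n-1}^{-1}M_n\geq0$ and $f_n=g_n/(1+g_n)$. As $\pi_n=-M_n^TS_{n-1}^{-1}\Phi_n$ by \eqref{ERR}, expanding $V_{n+1}$ with \eqref{SM} gives
$$
V_{n+1}-V_n+\alpha_n=\sigma^2f_n-\frac{2\pi_n\veps_{n+1}}{1+g_n}+f_n(\veps_{n+1}^2-\sigma^2).
$$
Sum this identity. By \eqref{SLLN}, the second terms on the right contribute $O(1)+o(\sum_{k<n}\alpha_k)$. By \eqref{SLLN} with $r=a/2$, and since $f_k\leq1$, the third terms contribute $O(1+\sum_{k<n}f_k)$. Hence $\sum_{k<n}\alpha_k=O(1+\sum_{k<n}f_k)$. Finally, $f_k\leq\log(1+g_k)$, so that $\sum_{k<n}f_k\leq\log\det S_{n-1}\leq d\log\|S_n\|$, and Lemma \ref{LCOMP} concludes.
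\end{proof}

\begin{proof}[Proof of Theorem \ref{TSTAB}]
We argue on a fixed sample path and first show that $T_n=o(n)$. We may suppose that the nondecreasing sequence $(T_n)$ tends to infinity. We claim that
\begin{equation}\label{KEY}
1+g_n=o(T_n).
\end{equation}
Let $\lambda>0$ be the smallest eigenvalue of $\Lambda$, and choose $\eta>0$ such that $C\sqrt\eta\leq\sqrt\lambda/2$. Each large $n$ falls into one of two cases.

\smallskip
\emph{Case 1: $T_n\leq\eta n$.} By \eqref{COMP} at time $n-1$, the smallest eigenvalue of $S_{n-1}$ is at least $\lambda n/9$. As $\|\Phi_n\|^2=O(n)$, we get $1+g_n=O(1)=o(T_n)$.

\smallskip
\emph{Case 2: $T_n>\eta n$.} Now $\|\Phi_n\|^2=O(T_n)$. The positive definite matrices $S_n^{-1}$ are nonincreasing, hence convergent, and \eqref{SM} gives
\begin{equation}\label{GC}
g_n-1\leq\frac{g_n^2}{1+g_n}=\Phi_n^T\bigl(S_{n-1}^{-1}-S_n^{-1}\bigr)\Phi_n=o(1)\|\Phi_n\|^2=o(T_n).
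\end{equation}

\smallskip
This proves \eqref{KEY}. Together with Lemma \ref{LLW}, it yields
$$
\log T_n=\sum_{k<n}\log\Bigl(1+\frac{\pi_k^2}{T_k}\Bigr)\leq\sum_{k<n}\alpha_k\,\frac{1+g_k}{T_k}=o\bigl(\log(n+T_n)\bigr).
$$
Thus $T_n^2\leq n+T_n$ for large $n$, and $T_n=o(n)$.

It now follows from \eqref{COMP} that $S_n/n\to\Lambda$. In turn, $\|\Phi_n\|^2=\operatorname{tr}(S_n-S_{n-1})=o(n)$, so $g_n\to0$ and Lemma \ref{LLW} gives $T_n=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TMAIN}]
By Theorem \ref{TSTAB}, Theorem \ref{TMART} applies to the sequence $(M_n)$ of \eqref{ERR} with $\Lambda=\sigma^2L$. Fix a sample path on which the conclusions of both theorems hold. On an auxiliary probability space, let $\kappa=\kappa_n$ take each value $k\in\{1,\ldots,n\}$ with probability proportional to $1/k$. Since $\sum_{k\leq n}1/k\sim\log n$, the vector $M_\kappa/\sqrt\kappa$ converges in law to $\cN_d(0,\sigma^4L)$. Since $\kappa\to\infty$ in probability, $\kappa S_{\kappa-1}^{-1}\to\sigma^{-2}L^{-1}$ in probability. By \eqref{ERR} and Slutsky's lemma,
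$$
\sqrt\kappa\,(\wh\theta_\kappa-\theta)=\kappa S_{\kappa-1}^{-1}\,\frac{M_\kappa}{\sqrt\kappa}
$$
converges in law to $\cN_d(0,L^{-1})$, which is \eqref{ASCLT}.
\end{proof}

\end{document}
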